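# The Optimal Translation from Influence Curves to Pufferfish Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

An $a(b)$-influence curve records how much a correlated dataset can reveal about a secret after $b$ well-chosen entries are hidden. Bai, He, Gu, Kifer and Maeng showed that per-entry $\epsilon$-differential privacy implies $(b\epsilon+a(b))$-Pufferfish privacy. This bound uses one point of the curve, and we ask what the entire curve guarantees. When the hidden sets are nested, we answer exactly: the optimal parameter is given by a scalar recursion, and the worst of all priors with a given curve is a binary Markov chain. We also find the optimal composition rule and the exact translation of every $f$-differential privacy guarantee. The area $A=\sum_b\tanh(a(b)/2)$ acts as a fractional group size. Pure parameters $\epsilon$ become $A\epsilon$ and Gaussian parameters $\mu$ become $A\mu$, with no additive penalty, and no smaller multiplier works. This gives Gaussian and Rényi Pufferfish mechanisms that compose adaptively at the square-root rate. Without nesting, the pure and Gaussian translations still hold after multiplying the differential privacy parameter by $e$.

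## 1 Introduction

Differential privacy (DP) [7] limits the effect of one entry of a dataset on a released output. When entries are correlated, a secret can affect many of them. A person's location at noon, for example, is partly revealed by her locations during the rest of the day. Pufferfish privacy [9] accounts for this by comparing the output distributions conditioned on competing secrets, but Pufferfish mechanisms need not compose.

Bai et al. [2], generalizing Song et al. [13, 14], obtain composition by running DP mechanisms and translating their guarantees. Their tool is the *$a(b)$-influence curve*. Suppose that, once $b$ entries are hidden, the other entries change the log-odds of the secret by at most $a(b)$. Then per-entry $\epsilon$-DP implies Pufferfish privacy with parameter

$$\min_b\ \{b\epsilon+a(b)\}.\tag{1}$$

This bound treats the $b$ hidden entries as perfect copies of the secret, and the other entries as if they were published without noise. The rest of the curve may rule out the first possibility, and differential privacy rules out the second. We therefore ask: *what is the strongest Pufferfish guarantee that follows from differential privacy and the whole influence curve?*

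The curve places no Markov, monotonicity or weak-dependence assumption on the prior. Nevertheless, the question has an exact answer when the hidden sets grow with $b$, as they do in the motivating example and the Markov chain example of [2]. Our contributions are:

- For every curve, we construct a binary Markov chain with exactly that curve, on which a noisy count leaks an explicit amount $\Psi(\epsilon)$ (Section 4).
- We prove that no prior with the same nested curve leaks more, under any per-entry $\epsilon$-DP mechanism. Thus $\Psi$ is the *optimal translation*, and it yields the optimal composition rule (Section 5).
- We show that $A=\sum_b\tanh(a(b)/2)$ is the optimal *effective group size* for pure and Gaussian privacy, and we compute the exact translation of every $f$-DP guarantee (Section 6). This gives a sufficient condition for composable Rényi Pufferfish privacy, a direction left open in [2].
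- For curves that are not nested, we determine the largest safe DP budget up to a factor of $e$ (Section 7). The budget allowed by (1) can be too small by an unbounded factor (Section 8).

## 2 Background and Notation

A dataset $x$ belongs to a product of finite sets, indexed by a set $I$ of $n$ entries. Two datasets are *neighbors* if they differ in one entry. A *setting* $(\Theta,S)$ consists of a set $\Theta$ of priors and a set $S$ of pairs of mutually exclusive statements about the dataset, called secrets.

A *conditional pair* $(P,Q)$ consists of the laws of the dataset given $s_1$ and given $s_2$, where $(s_1,s_2)\in S$ and the prior $\theta\in\Theta$ gives both secrets positive probability. We write $Pv$ for the expectation of $v$ under $P$. Table 1 lists the quantities derived from a curve.

| Symbol | Meaning |
|---|---|
| $\epsilon,\ \eta$ | DP parameter, Pufferfish parameter |
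| $m$ | least $b$ with $a(b)=0$ |
| $\rho_b$ | $\tanh(a(b)/2)$, so $1=\rho_0\ge\dots\ge\rho_{m-1}>\rho_m=0$ |
| $\kappa_b$ | $\rho_b/\rho_{b-1}$, for $1\le b\le m$ |
| $t_b,\ \bar t_b$ | $(1+\kappa_b)/2$ and $(1-\kappa_b)/2$ |
| $A$ | the area $\rho_0+\dots+\rho_{m-1}$ |

**Table 1: Notation.**

### 2.1 Differential Privacy and Pufferfish Privacy

Let $g:[0,1]\to[0,1]$ be continuous and nondecreasing, with $g(u)\ge u$. Two distributions $R,R'$ are *$g$-close* if $R(E)\le g(R'(E))$ and $R'(E)\le g(R(E))$ for every event $E$.

**Definition 1 (Privacy).** A mechanism $\mathcal M$ is *per-entry $g$-DP* if $\mathcal M(x)$ and $\mathcal M(x')$ are $g$-close for all neighbors $x,x'$. It is *$g$-Pufferfish* if its output laws under $P$ and $Q$ are $g$-close for every conditional pair.

The choice $g(u)=\min\{1,e^\epsilon u+\delta\}$ gives the $(\epsilon,\delta)$ definitions, and $\delta=0$ gives the pure ones. The choice $g(u)=\Phi(\Phi^{-1}(u)+\mu)$, with $\Phi$ the standard normal distribution function, gives the *$\mu$-Gaussian* definitions. We call $g$ *symmetric* if $u\le g(v)$ implies $1-v\le g(1-u)$. Every $f$-DP guarantee [6] can be written with a symmetric $g=1-f$.

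We use three standard facts:

- Pure DP parameters add under adaptive composition [7].
- Gaussian DP parameters $\mu_i$ compose adaptively to $(\sum_i\mu_i^2)^{1/2}$ [6].
- Distributions that are $\mu$-Gaussian close have Rényi divergence at most $\alpha\mu^2/2$ at every order $\alpha>1$ [6].

### 2.2 Influence Curves

For a conditional pair and a set $H\subseteq I$, let

$$a^\dagger(H)=\max_z\left|\log\frac{P[x_{I\setminus H}=z]}{Q[x_{I\setminus H}=z]}\right|,$$

where $z$ ranges over values that are possible under $P$ or $Q$. Enlarging $H$ cannot increase $a^\dagger(H)$.

**Definition 2 (Influence, after [2]).** A *curve* is a nonincreasing function $a:\{0,1,\dots\}\to[0,\infty]$ that starts at $a(0)=\infty$ and eventually vanishes. A setting has *$a$-influence* if every conditional pair admits sets $H_1,\dots,H_m$ with $|H_b|\le b$ and $a^\dagger(H_b)\le a(b)$. The influence is *nested* if one can take $H_1\subseteq\dots\subseteq H_m$.

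The endpoint conventions lose nothing, since $a^\dagger(\emptyset)=\infty$ and $a^\dagger(I)=0$. Unlike [2], we let the sets depend on the prior, which only weakens the hypothesis of our upper bounds. Our lower bounds use a single prior and hold under either convention.

### 2.3 Trust and Threat Model

The curator is trusted. The attacker knows the mechanisms, holds a prior in $\Theta$, and may choose queries adaptively. A translation is *optimal* if no stronger conclusion holds for all settings with the given curve and all mechanisms with the given DP guarantee. A particular prior or mechanism may leak less.

## 3 Related Work

***Influence-Based Translations.*** Max-influence and the Markov Quilt Mechanism are due to Song, Wang and Chaudhuri [14], and Song and Chaudhuri [13] proved that this mechanism composes linearly on Markov chains. Bai et al. [2] introduced the influence curve and extended these results to general priors and pure DP mechanisms. Each of these analyses splits the dataset into one near part and one far part.

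***Leakage under a Specified Prior.*** Ghosh and Kleinberg [8] found the worst-case leakage of DP for positively affiliated binary priors. They showed that a noisy count attains it and related it to spin systems. Our Theorem 1(b) evaluates their formula on a chain. Cao et al. [3] derived recursions of the same shape as ours for a known Markov chain with a separate release at each time. Our upper bound differs in that it covers arbitrary priors and joint mechanisms, given only the curve.

***Relaxed Definitions.*** Pierquin et al. [12] introduced Rényi Pufferfish privacy and calibrated additive noise using Wasserstein distances of the query, with amplification by iteration in place of general composition. Gaussian DP and $f$-DP are due to Dong, Roth and Su [6]. Awan and Dong [1] connected log-concave noise to the divisibility of group privacy.

***Borrowed Techniques.*** Sums of mixing coefficients are known to control expectations of Hamming-Lipschitz functions [10], which is the first-order analogue of our bound by $A$. We also use the Chapman–Robbins argument [4], McShane's extension formula [11], and randomized doubling from online bidding [5].

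## 4 A Worst-Case Prior

We begin with the leakage that every translation must allow for. For $\kappa\in[0,1]$, put

$$T_\kappa(h)=2\operatorname{artanh}\big(\kappa\tanh(h/2)\big).$$

Given a curve, define $\Psi(\epsilon)=h_0$, where

$$h_m=0,\qquad h_{b-1}=\epsilon+T_{\kappa_b}(h_b)\quad(b=m,\dots,1).\tag{2}$$

**Example 4.1.** The dataset consists of bits $X_1,\dots,X_m$ forming a Markov chain. The bit $X_1$ is uniform, and $X_{b+1}=X_b$ with probability $t_b$, whatever the value of $X_b$. The secret pair is $(X_1=1,\ X_1=0)$. Let $N(x)=\sum_i x_i$.

Each step of this chain forgets just enough about the secret to respect the curve.

**Theorem 1 (The Worst-Case Chain).** *In Example 4.1:*

*(a) The setting has nested $a$-influence, and $\min_{|H|\le b}a^\dagger(H)=a(b)$ for every $b$.*

*(b) The per-entry $\epsilon$-DP mechanism $N(x)+\mathrm{Lap}(1/\epsilon)$ is not $\eta$-Pufferfish for any $\eta<\Psi(\epsilon)$.*

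*(c) For $\eta>0$, every $\eta$-Pufferfish mechanism that is unbiased for $N(x)$ has variance at least $A^2/(4\sinh^2(\eta/2))-m^2/4$ on some input.*

Part (c) does not assume that the mechanism is differentially private. Full proofs of all theorems are in the appendix.

## 5 Optimal Translation and Composition

### 5.1 The Optimal Translation

Our main result is that nothing is worse than Example 4.1.

**Theorem 2 (Optimal Translation).** *Suppose $(\Theta,S)$ has nested $a$-influence, and let $\epsilon>0$. Every per-entry $\epsilon$-DP mechanism is $\Psi(\epsilon)$-Pufferfish. This is optimal for every curve and every $\epsilon$. More generally, per-entry $(\epsilon,\delta)$-DP implies*

$$\Big(\Psi(\epsilon),\ \delta\,\frac{e^{\Psi(\epsilon)}-1}{e^\epsilon-1}\Big)\text{-Pufferfish privacy.}$$

*Proof sketch.* Outside $H_b$, the laws $P$ and $Q$ are close enough that their difference can be stretched by a factor $1/\rho_b$ without creating negative probabilities. The stretched pair at level $b-1$, restricted to the entries outside $H_b$, consists of mixtures of the stretched pair at level $b$. The weights are $t_b$ and $\bar t_b$, the transition probabilities of Example 4.1. We then remove the entries one at a time by minimizing the output probability over each. A removal costs $\epsilon$ and a mixing step applies $T_{\kappa_b}$, which gives (2). ∎

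The next result compares $\Psi$ with (1).

**Theorem 3 (Shape of the Translation).** *The function $\Psi$ is a concave increasing bijection of $[0,\infty)$ with $\Psi'(0)=A$. For $1\le b\le m$,*

$$\Psi(\epsilon)\le(\rho_0+\dots+\rho_{b-1})\,\epsilon+a(b)\le b\epsilon+a(b),$$

*and the first inequality is strict when $a(b)>0$. In particular, $\Psi(\epsilon)\le A\epsilon$, and no smaller multiplier works for all $\epsilon$.*

To reach a target $\eta$, a curator can compute $\Psi^{-1}(\eta)$ by bisection, using $O(m)$ operations per evaluation, or simply use $\epsilon=\eta/A$. The latter choice answers a count with variance $2A^2/\eta^2$. By Theorem 1(c), no unbiased mechanism improves on this by more than a factor $2+o(1)$ on Example 4.1 as $\eta\to0$.

### 5.2 The Optimal Composition Rule

**Theorem 4 (Optimal Composition).** *Suppose $(\Theta,S)$ has nested $a$-influence, and $\mathcal M_i$ is per-entry $\Psi^{-1}(\eta_i)$-DP for $i=1,\dots,k$. Their adaptive composition is Pufferfish with parameter*

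$$\Psi\Big(\sum_i\Psi^{-1}(\eta_i)\Big)\le\sum_i\eta_i.$$

*The left side is attained by $k$ noisy counts in Example 4.1.*

## 6 Gaussian, Rényi and $f$-Pufferfish Privacy

### 6.1 The Effective Group Size

Theorem 3 says that, for pure privacy, the secret is as well protected as a group of $A$ entries. The same group size works for every guarantee generated by symmetric log-concave noise of full support.

**Theorem 5 (Effective Group Size).** *Let $F$ be the distribution function of an even, positive, log-concave density on $\mathbb R$, and let $g_\mu(u)=F(F^{-1}(u)+\mu)$. Under nested $a$-influence, every per-entry $g_\mu$-DP mechanism is $g_{A\mu}$-Pufferfish. For every curve and every such $F$, no smaller multiplier works for all $\mu$.*

Taking $F=\Phi$ and using the facts in Section 2.1 gives the following.

**Corollary 1 (Square-Root Composition).** *Under nested $a$-influence, an adaptive composition of per-entry $\mu_i$-Gaussian DP mechanisms is $A(\sum_i\mu_i^2)^{1/2}$-Gaussian Pufferfish. For every $\alpha>1$, it is therefore $(\alpha,\ \alpha A^2\sum_i\mu_i^2/2)$-Rényi Pufferfish in the sense of [12].*

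For example, Gaussian noise of standard deviation $A\sqrt k/\mu$ makes $k$ adaptive queries of per-entry sensitivity one $\mu$-Gaussian Pufferfish.

### 6.2 The Exact Translation of $f$-DP

Theorem 5 gives the best multiplier. For a fixed guarantee $g$, we can also find the best $\delta$ at each $\eta\ge0$. Define functions on $[0,1]$ by $V_0^+(u)=u$ and $V_0^-(u)=-e^\eta u$, and for $b=1,\dots,m$ by

$$W_b^\pm(u)=\max_{u\le w\le g(u)}V_{b-1}^\pm(w),\qquad V_b^\pm=t_bW_b^\pm+\bar t_bW_b^\mp.\tag{3}$$

**Theorem 6 (Exact Translation of $f$-DP).** *Let $g$ be symmetric. The least $\delta$ such that per-entry $g$-DP implies $(\eta,\delta)$-Pufferfish privacy in every setting with nested $a$-influence is*

$$\delta^\star=\max_{0\le u\le1}\big(V_m^+(u)+V_m^-(u)\big).$$

*If $g$ is $\mu$-Gaussian and $\mu^2=\sum_i\mu_i^2$, then $\delta^\star$ is attained by a composition of Gaussian mechanisms with parameters $\mu_i$.*

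Thus an optimization over all priors, alphabets and mechanisms reduces to a dynamic program with one real state variable.

## 7 Curves That Are Not Nested

The definition in [2] allows the sets $H_b$ to be unrelated. This can increase the leakage.

**Example 7.1.** Let $\sigma$ be a uniform bit. Independently, let $Z$ take the values $0,1,2$ with probabilities $\frac15,\frac25,\frac25$. The dataset is $(Z,Y,Y)$, where $Y=Z+\sigma\bmod 3$, and the secret pair is $(\sigma=1,\ \sigma=0)$. The disjoint sets $H_1=\{1\}$ and $H_2=\{2,3\}$ give $a(1)=\log2$ and $a(2)=0$, so $A=4/3$. The appendix gives a per-entry $\epsilon$-DP mechanism that leaks at least $7\epsilon/5-O(\epsilon^2)$.

The increase is always limited by a universal constant.

**Theorem 7 (Arbitrary Curves).** *Under $a$-influence without nesting, the guarantees of Theorem 2 hold with $\Psi(e\epsilon)$ in place of $\Psi(\epsilon)$. Those of Theorem 5 and Corollary 1 hold with $eA$ in place of $A$. In the first statement, $e$ cannot be replaced by a constant below $21/20$.*

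*Proof sketch.* Unions of the $H_b$ are nested, but using every $H_b$ makes the unions too large. We use only those whose indices lie on a randomly shifted geometric grid of ratio $e$. The unions then grow by at most $e$ entries per step in expectation. The recursion (2) is jointly concave in the costs of its steps, so Jensen's inequality applies. ∎

Together with Theorem 1, this shows that the largest per-entry budget guaranteeing $\eta$-Pufferfish privacy under $a$-influence lies between $\Psi^{-1}(\eta)/e$ and $\Psi^{-1}(\eta)$. Bound (1) remains valid, so a curator can use whichever is better.

## 8 Example Influence Curves

***Markov Chain.*** Consider a stationary binary chain that keeps its state with probability $(1+\lambda)/2$, where $0<\lambda<1$. Every entry is a secret. As computed in [2], nested windows around the secret give

$$a(b)=2\operatorname{artanh}\lambda^{\lfloor(b+1)/2\rfloor}+2\operatorname{artanh}\lambda^{\lceil(b+1)/2\rceil}\qquad(1\le b<n).$$

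Each $\rho_b$ is at most the sum of the two powers of $\lambda$, so $A\le(1+\lambda)^2/(1-\lambda)$ for every $n$. For $\lambda=0.8$, summing the $\rho_b$ gives $A<13.623$. Table 2 compares the resulting budgets.

| Target $\eta$ | Largest $\epsilon$ allowed by (1) | $\eta/13.623$ | Ratio |
|---|---|---|---|
| 1 | 0.0315 | 0.0734 | 2.3 |
| 0.5 | 0.0125 | 0.0367 | 2.9 |
| 0.1 | 0.00173 | 0.00734 | 4.2 |

**Table 2: Safe per-entry budgets from the same curve, for $\lambda=0.8$ and $n\ge100$ (rounded).**

***Polynomial Decay.*** Let $a(b)=b^{-p}$ for $1\le b<m$, where $p>1$ and $m\ge\eta^{-1/p}$. Bound (1) must use some $b\ge\eta^{-1/p}$, so it requires $\epsilon\le\eta^{1+1/p}$. On the other hand, $A\le1+\zeta(p)/2$, so $\epsilon=\Theta(\eta)$ is safe with or without nesting. The improvement is a factor $\Omega(\eta^{-1/p})$.

## 9 Conclusions and Future Work

We determined what a nested influence curve guarantees for differentially private mechanisms. The pure worst case is a binary Markov chain, and the area $A$ is the effective group size for both pure and Gaussian privacy. For curves that are not nested, we have only located the best constant in $[21/20,\ e]$. It also remains open whether $A$ is the effective group size when the mechanism is assumed to satisfy only concentrated DP.

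## Appendix A: Proofs

### A.1 The Recursion and Theorem 3

With $t=(1+\kappa)/2$, $\bar t=1-t$ and $\tau=\tanh(h/2)$, direct calculation gives

$$T_\kappa(h)=\log\frac{te^h+\bar t}{\bar te^h+t},\qquad T_\kappa'(h)=\frac{\kappa(1-\tau^2)}{1-\kappa^2\tau^2},\qquad T_\kappa\circ T_{\kappa'}=T_{\kappa\kappa'}.\tag{4}$$

Hence $T_\kappa$ is nondecreasing and $\kappa$-Lipschitz on $\mathbb R$. On $[0,\infty)$ it is nonnegative and concave.

For $w\in[0,\infty)^m$, let $\widehat\Psi(w)$ be the value $h_0$ obtained from $h_m=0$ and $h_{b-1}=w_b+T_{\kappa_b}(h_b)$. Thus $\Psi(\epsilon)=\widehat\Psi(\epsilon,\dots,\epsilon)$. A nondecreasing concave function of a concave function is concave. By induction, $\widehat\Psi$ is jointly concave and nondecreasing in each argument.

**Proof of Theorem 3.** Concavity was just shown. The function $\Psi$ is continuous, $\Psi(0)=0$, and $\Psi(\epsilon)-\epsilon$ is nondecreasing, so $\Psi$ is an increasing bijection. Differentiating (2) at zero gives $h_{b-1}'=1+\kappa_bh_b'$. Since $\kappa_1\cdots\kappa_b=\rho_b$, we get $\Psi'(0)=A$.

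By (4), for $i<m$,

$$T_{\rho_i}(h_i)=T_{\rho_i}\big(\epsilon+T_{\kappa_{i+1}}(h_{i+1})\big)\le\rho_i\epsilon+T_{\rho_{i+1}}(h_{i+1}).$$

Since $T_{\rho_0}$ is the identity, it follows that $h_0\le\epsilon\sum_{i<b}\rho_i+T_{\rho_b}(h_b)$. The last term is at most $2\operatorname{artanh}\rho_b=a(b)$, with strict inequality if $a(b)>0$. Taking $b=m$ gives $\Psi(\epsilon)\le A\epsilon$, and $\Psi'(0)=A$ shows that this multiplier is the least possible. ∎

### A.2 Proof of Theorem 1

(a) For $b<m$, given either value of $X_1$, we have $X_{b+1}=X_1$ with probability $(1+\rho_b)/2$. By the Markov property, the likelihood ratio of $(X_{b+1},\dots,X_m)$ equals that of $X_{b+1}$. This is $((1+\rho_b)/(1-\rho_b))^{\pm1}=e^{\pm a(b)}$. So the nested sets $H_b=\{1,\dots,b\}$ satisfy $a^\dagger(H_b)=a(b)$, including at $b=m$. Any set of at most $b<m$ entries omits some $X_{j+1}$ with $j\le b$, and that entry alone has influence $a(j)\ge a(b)$.

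(b) The output is at least $m$ with probability $\frac12e^{-\epsilon m}e^{\epsilon N(x)}$. For $b<m$, put

$$r_b=\log\frac{\mathbb E[e^{\epsilon(X_{b+1}+\dots+X_m)}\mid X_{b+1}=1]}{\mathbb E[e^{\epsilon(X_{b+1}+\dots+X_m)}\mid X_{b+1}=0]}.$$

Then $r_{m-1}=\epsilon=h_{m-1}$. Conditioning on the next bit and using (4) gives $r_{b-1}=\epsilon+T_{\kappa_b}(r_b)$. The event therefore has log-likelihood ratio $r_0=\Psi(\epsilon)$.

(c) We may assume that all variances are finite. The likelihood ratio $L$ of the output under $P$ and $Q$ lies in $[e^{-\eta},e^\eta]$ and has mean one under $Q$. Taking the expectation of $(e^\eta-L)(L-e^{-\eta})\ge0$ gives $\operatorname{Var}_QL\le4\sinh^2(\eta/2)$.

By the calculation in (a) and unbiasedness, $A=PN-QN=\operatorname{Cov}_Q(L,\mathcal M)$. Cauchy–Schwarz gives $\operatorname{Var}_Q\mathcal M\ge A^2/(4\sinh^2(\eta/2))$. Finally, $\operatorname{Var}_Q\mathcal M\le\max_x\operatorname{Var}\mathcal M(x)+\operatorname{Var}_QN$, and $\operatorname{Var}_QN\le m^2/4$. ∎

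### A.3 Two Lemmas

Fix a conditional pair. A *schedule* is a chain $\emptyset=G_0\subseteq\dots\subseteq G_m\subseteq I$ with $a^\dagger(G_b)\le a(b)$ for all $b$. Its increments are $n_b=|G_b\setminus G_{b-1}|$. The definition is symmetric in $P$ and $Q$, so each bound below also holds with the two exchanged.

Nested influence gives a schedule with every $n_b\le1$. List the entries of $H_1$, then those of $H_2\setminus H_1$, and so on, ending with the entries outside $H_m$. Let $G_b$ consist of the first $\min(b,n)$ entries. Then $G_b\supseteq H_b$.

**Lemma 1 (Stretching).** *For any schedule, there are distributions $P_b,Q_b$ on the entries outside $G_b$ such that $(P_0,Q_0)=(P,Q)$ and $P_m=Q_m$. For $1\le b\le m$, the marginals of $P_{b-1}$ and $Q_{b-1}$ outside $G_b$ are, respectively,*

$$t_bP_b+\bar t_bQ_b\qquad\text{and}\qquad\bar t_bP_b+t_bQ_b.$$

*Proof.* Let $B_b$ and $\Delta_b$ be the marginals outside $G_b$ of $(P+Q)/2$ and $(P-Q)/2$. Since $|p-q|/(p+q)=\tanh(|\log(p/q)|/2)$, the schedule condition says that $|\Delta_b|\le\rho_bB_b$ pointwise. Also, $\Delta_b$ has total mass zero. For $b<m$, it follows that

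$$P_b=B_b+\Delta_b/\rho_b,\qquad Q_b=B_b-\Delta_b/\rho_b$$

are probability distributions. Set $P_m=Q_m=B_m$.

The marginals in the statement are $B_b\pm\Delta_b/\rho_{b-1}$. For $b<m$ these equal $B_b\pm\kappa_b\Delta_b/\rho_b$, which are the stated mixtures. For $b=m$ they equal $B_m$, because $\Delta_m=0$. ∎

**Lemma 2 (Removing Entries).** *Let $\gamma$ be nondecreasing with $\gamma(u)\ge u$, and suppose $v(x)\le\gamma(v(x'))$ for all neighbors. Let $v_b(x)$ be the minimum of $v$ over all datasets that agree with $x$ outside $G_b$. Then $v_0=v$, the function $v_b$ depends only on the entries outside $G_b$, and*

$$v_b\le v_{b-1}\le\gamma^{n_b}(v_b),$$

*where $\gamma^j$ denotes the $j$-fold iterate.*

*Proof.* Only the last inequality needs an argument. Let $y$ attain $v_b(x)$. Obtain $y'$ from $y$ by copying the entries of $x$ in $G_b\setminus G_{b-1}$. Then $y'$ agrees with $x$ outside $G_{b-1}$ and differs from $y$ in at most $n_b$ entries. So $v_{b-1}(x)\le v(y')\le\gamma^{n_b}(v(y))$. ∎

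In the upper bounds below, $E$ is an arbitrary output event and $\varphi(x)=\Pr[\mathcal M(x)\in E]$.

### A.4 Proofs of Theorems 2 and 4

Put $c=\delta/(e^\epsilon-1)$ and $v=\varphi+c$. Per-entry $(\epsilon,\delta)$-DP gives $v(x)\le e^\epsilon v(x')$ for neighbors. If $v$ vanishes anywhere, it vanishes everywhere and there is nothing to prove. So assume $v>0$.

Take any schedule and put $p_b=P_bv_b$ and $q_b=Q_bv_b$. Lemmas 1 and 2, with $\gamma(u)=e^\epsilon u$, give

$$p_{b-1}\le e^{\epsilon n_b}(t_bp_b+\bar t_bq_b),\qquad q_{b-1}\ge\bar t_bp_b+t_bq_b.$$

By (4),

$$\log(p_{b-1}/q_{b-1})\le\epsilon n_b+T_{\kappa_b}\big(\log(p_b/q_b)\big).$$

Since $p_m=q_m$ and each $T_{\kappa_b}$ is nondecreasing,

$$\log\frac{P\varphi+c}{Q\varphi+c}\le\widehat\Psi(\epsilon n_1,\dots,\epsilon n_m).\tag{5}$$

Under nested influence we may take every $n_b\le1$. Then $P\varphi\le e^{\Psi(\epsilon)}Q\varphi+c(e^{\Psi(\epsilon)}-1)$, which is the guarantee in Theorem 2. Optimality for $\delta=0$ follows from Theorem 1(a) and (b).

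For Theorem 4, put $\epsilon_i=\Psi^{-1}(\eta_i)$ and $\epsilon=\sum_i\epsilon_i$. The composition is per-entry $\epsilon$-DP, so Theorem 2 applies. The stated inequality holds because a concave function with $\Psi(0)=0$ is subadditive. In Example 4.1, the probability that independent noisy counts with parameters $\epsilon_i$ are all at least $m$ is proportional to $e^{\epsilon N(x)}$. By the proof of Theorem 1(b), this event has log-likelihood ratio $\Psi(\epsilon)$. ∎

### A.5 Proof of Theorem 5

We need two consequences of log-concavity. First, $g_s$ is concave for $s\ge0$, because its derivative at $F(z)$ is $F'(z+s)/F'(z)$, which is nonincreasing in $z$.

Second, for $0<q\le p<1$, $\kappa\in[0,1]$ and $t=(1+\kappa)/2$,

$$F^{-1}(tp+\bar tq)-F^{-1}(\bar tp+tq)\le\kappa\big(F^{-1}(p)-F^{-1}(q)\big).\tag{6}$$

To prove this, let $J=F'\circ F^{-1}$. This function is positive and locally Lipschitz. Its derivative is $(\log F')'\circ F^{-1}$ almost everywhere, which is nonincreasing. So $J$ is concave and $1/J$ is convex.

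Put $z=(p+q)/2$ and $D(s)=F^{-1}(z+s)-F^{-1}(z-s)$. The derivative $D'(s)=1/J(z+s)+1/J(z-s)$ is even and convex, hence nondecreasing for $s\ge0$. Thus $D$ is convex for $s\ge0$, with $D(0)=0$, and so $D(\kappa s)\le\kappa D(s)$. At $s=(p-q)/2$ this is (6).

Now take any schedule. If $\varphi$ equals $0$ or $1$ somewhere, it is constant, so assume $0<\varphi<1$. Apply Lemma 2 to $\varphi$ with $\gamma=g_\mu$, noting that $\gamma^j=g_{j\mu}$. Put $p_b=P_b\varphi_b$ and $q_b=Q_b\varphi_b$. Jensen's inequality and Lemma 1 give

$$p_{b-1}\le g_{n_b\mu}(t_bp_b+\bar t_bq_b),\qquad q_{b-1}\ge\bar t_bp_b+t_bq_b.$$

Let $\ell_b=\max\{0,\ F^{-1}(p_b)-F^{-1}(q_b)\}$. We claim that $\ell_{b-1}\le n_b\mu+\kappa_b\ell_b$. If $p_b\ge q_b$, this follows from (6). If $p_b<q_b$, then $t_bp_b+\bar t_bq_b\le\bar t_bp_b+t_bq_b$, and so $\ell_{b-1}\le n_b\mu$. Since $\ell_m=0$,

$$F^{-1}(P\varphi)-F^{-1}(Q\varphi)\le\mu\sum_{b=1}^m\rho_{b-1}n_b.\tag{7}$$

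When every $n_b\le1$, the right side is at most $A\mu$.

For optimality, use Example 4.1 and output a bit that equals one with probability $\varphi(x)=F(\mu N(x))$. The other output has probability $F(-\mu N(x))$, so this mechanism is per-entry $g_\mu$-DP. As $\mu\to0$,

$$F^{-1}(P\varphi)-F^{-1}(Q\varphi)=\mu(PN-QN)+o(\mu)=A\mu+o(\mu).\qquad∎$$

### A.6 Proof of Theorem 6

The functions in (3) are continuous by induction, so all maxima are attained.

**Upper bound.** Take a schedule with every $n_b\le1$. Lemma 2 gives $\varphi_b\le\varphi_{b-1}\le g(\varphi_b)$. Put

$$\Sigma_b=P_b\big[V_b^+(\varphi_b)\big]+Q_b\big[V_b^-(\varphi_b)\big].$$

By (3) and Lemma 1,

$$\Sigma_{b-1}\le P_{b-1}\big[W_b^+(\varphi_b)\big]+Q_{b-1}\big[W_b^-(\varphi_b)\big]=\Sigma_b.$$

Since $P_m=Q_m$, we obtain $P\varphi-e^\eta Q\varphi=\Sigma_0\le\Sigma_m\le\delta^\star$.

**Lower bound.** Draw $X_1,\dots,X_m$ as in Example 4.1, but let entry $i$ of the dataset store the entire suffix $(X_i,\dots,X_m)$. The secret is the first bit of the first entry. The entries after the $b$-th carry exactly $(X_{b+1},\dots,X_m)$, so this setting has nested $a$-influence.

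Let $u_m$ attain the maximum defining $\delta^\star$. For $b=m,\dots,1$, let $u_{b-1}$ be the least maximizer on $[u_b,g(u_b)]$ of $V_{b-1}^+$ if $X_b=1$, and of $V_{b-1}^-$ if $X_b=0$. Then $u_b$ is a function of $(X_{b+1},\dots,X_m)$.

For $b<m$, let $R_b^+$ and $R_b^-$ be the laws of this suffix given $X_{b+1}=1$ and given $X_{b+1}=0$. Let $R_m^\pm$ both be the law of the empty suffix. By construction,

$$R_{b-1}^\pm\big[V_{b-1}^\pm(u_{b-1})\big]=(t_bR_b^\pm+\bar t_bR_b^\mp)\big[W_b^\pm(u_b)\big].$$

Adding the two equations shows that $R_b^+[V_b^+(u_b)]+R_b^-[V_b^-(u_b)]$ does not depend on $b$. Hence $Pu_0-e^\eta Qu_0=\delta^\star$.

It remains to realize $u_0$ by a mechanism. Take distinct datasets $x,x'$ in the support of the prior, and let $j$ be the last index at which their underlying bits differ. Their Hamming distance $d(x,x')$ is exactly $j$. They share the value $u_j$, and both values of $u_0$ lie in $[u_j,g^j(u_j)]$. Therefore $u_0(x)\le g^{d(x,x')}(u_0(x'))$.

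For an arbitrary dataset $y$, define

$$\psi(y)=\min_{x\text{ in the support}}g^{d(x,y)}\big(u_0(x)\big).$$

By the preceding inequality, $\psi=u_0$ on the support. By the triangle inequality, $\psi(y)\le g(\psi(y'))$ for all neighbors. Symmetry of $g$ gives the same inequalities for $1-\psi$. So the mechanism that outputs one with probability $\psi(y)$, and zero otherwise, is per-entry $g$-DP and attains $\delta^\star$.

**Gaussian mechanisms.** Suppose that $g$ is $\mu$-Gaussian. The case $\delta^\star=0$ is trivial. If $\delta^\star>0$, then $\psi$ is not constant, so $0<\psi<1$, and the query $f=\Phi^{-1}(\psi)/\mu$ has per-entry sensitivity at most one. Release $f(y)+\mathcal N(0,\mu_i^{-2})$ independently for each $i$. The average of the outputs with weights $\mu_i^2/\mu^2$ has law $\mathcal N(f(y),\mu^{-2})$. It is positive with probability $\psi(y)$, so this event attains $\delta^\star$. ∎

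### A.7 Proof of Theorem 7

**Upper bounds.** Fix a conditional pair with sets $H_1,\dots,H_m$, and put $H_0=\emptyset$. Let $U$ be uniform on $[0,1)$ and let $\Lambda=\{e^{j+U}:j\in\mathbb Z\}$. This randomness is used only in the analysis. Define

$$G_b=\bigcup_{s\in\Lambda,\ s<b}H_{\min\{\lfloor es\rfloor,\,m\}}\qquad(0\le b\le m).$$

These sets increase with $b$, and $G_0=\emptyset$. For $b\ge1$, the largest $s\in\Lambda$ below $b$ satisfies $es\ge b$. So $G_b$ contains some $H_j$ with $j\ge b$, and $a^\dagger(G_b)\le a(j)\le a(b)$. Thus $(G_b)$ is a schedule for every value of $U$.

The random set $\Lambda$ has intensity $ds/s$, so

$$\mathbb E\,n_b\le\mathbb E\sum_{s\in\Lambda\cap[b-1,b)}es=\int_{b-1}^b es\,\frac{ds}s=e.$$

Inequalities (5) and (7) hold for every $U$, and their left sides do not depend on $U$. We may therefore average their right sides. Concavity and monotonicity of $\widehat\Psi$ give

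$$\mathbb E\,\widehat\Psi(\epsilon n_1,\dots,\epsilon n_m)\le\Psi(e\epsilon),$$

and linearity gives $\mathbb E\sum_b\rho_{b-1}n_b\le eA$. These are the claimed guarantees.

**Lower bound.** In Example 7.1, the law of $Y$ is $(\frac25,\frac15,\frac25)$ under $P$ and $(\frac15,\frac25,\frac25)$ under $Q$. The law of $Z$ is the same under both. This verifies the stated curve, with $\rho_1=1/3$. Define $f$ on the support as follows.

| $x$ | $000$ | $111$ | $222$ | $011$ | $122$ | $200$ |
|---|---|---|---|---|---|---|
| $P(x)$ | 0 | 0 | 0 | 1/5 | 2/5 | 2/5 |
| $Q(x)$ | 1/5 | 2/5 | 2/5 | 0 | 0 | 0 |
| $f(x)$ | 2 | 0 | 1 | 1 | 2 | 3 |

Pairs with the same $Y$ are at distance 1, and their values differ by 1. Pairs with the same $Z$ are at distance 2, and their values differ by at most 2. All other pairs are at distance 3. Hence $y\mapsto\min_x\{f(x)+d(x,y)\}$ extends $f$ to a query of per-entry sensitivity one.

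Add $\mathrm{Lap}(1/\epsilon)$ noise to this query. The event that the output exceeds the maximum of the query has log-likelihood ratio

$$\log\frac{Pe^{\epsilon f}}{Qe^{\epsilon f}}=\Big(\frac{11}5-\frac45\Big)\epsilon+O(\epsilon^2)=\frac75\,\epsilon+O(\epsilon^2).$$

Since $\Psi(C\epsilon)\le\frac43C\epsilon$, a guarantee of $\Psi(C\epsilon)$ for all $\epsilon$ requires $C\ge21/20$. ∎
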